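# A short proof of the sparsity oracle inequality for the Grouped Variables Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau and Hebiri proved a sparsity oracle inequality for the Grouped Variables Lasso in Gaussian linear regression. It assumes a bound on the eigenvalues within each group and a local coherence condition. We give a short, self-contained proof of their theorem. The deterministic part uses the first-order optimality conditions and one chain of inequalities between sums of block norms. The probabilistic part uses one explicit exponential moment. No cone condition, restricted eigenvalue or Gaussian concentration theorem is needed. Under the same assumptions, the constant 16 is lowered to 7/2 and the bound on the failure probability is smaller. A weaker coherence condition also suffices.

## 1 Introduction

Suppose that we observe

$$y_i=x_i\beta^*+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

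The row vectors $x_i\in\mathbb R^p$ are fixed, $\beta^*\in\mathbb R^p$ is unknown, and the errors are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. In matrix form, $Y=X\beta^*+\varepsilon$. The columns $\xi_1,\dots,\xi_p$ of $X$ are taken to be non-zero, and $p$ may exceed $n$. For $a,b\in\mathbb R^n$, put $\langle a,b\rangle_n=n^{-1}\sum_i a_ib_i$ and $\|a\|_n^2=\langle a,a\rangle_n$.

When $\beta^*$ is sparse, it is commonly estimated by minimizing $\|Y-X\beta\|_n^2+\operatorname{pen}(\beta)$. An $\ell_1$ penalty gives the Lasso [12], and a sum of Euclidean norms over groups of coordinates gives the Group Lasso [15]. Chesneau and Hebiri [4] studied a weighted version with groups of size about $\log p$, which they named the Grouped Variables Lasso. Their main result, [4, Theorem 4.1], is the following Sparsity Oracle Inequality (SOI). Under Assumptions (A1) and (A2)($\Theta_G$), recalled in Section 3,

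$$\mathbb P\left(\|X\hat\beta-X\beta^*\|_n^2\le 16\kappa^2\sigma^2\,\frac{\log(np)}{n}\operatorname{Card}(\Theta_G)\right)\ge 1-p\,(np)^{-(\kappa/2-1)^2/(2C_*)}. \tag{1.2}$$

Here $\kappa\ge2$ is the tuning constant, $C_*$ is the eigenvalue bound in (A1), and $\Theta_G$ is the set of groups on which $\beta^*$ does not vanish.

The proof in [4] first bounds the prediction error by the estimation error on these groups. It then bounds that estimation error in terms of the prediction error, which requires a lower bound on the Gram quadratic form. Later treatments of the Group Lasso, such as [11] and [1], keep this scheme and express the lower bound as a restricted eigenvalue condition in the sense of [2].

We show that the second step can be dropped. Coherence lets us compare the estimation error with its image under the correlation matrix, and the optimality conditions already bound this image by a constant in every group. The comparison itself is known: see Lounici [10], Juditsky and Nemirovski [7], and Juditsky, Kılınç Karzan, Nemirovski and Polyak [6]. Our contribution is to use it directly in the bound on the prediction error. This leaves enough room in the noise threshold to recover the probability in (1.2) from Markov's inequality, with no parameter to optimize.

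Sections 2 and 3 define the estimator and list the assumptions. Section 4 states the results and compares the argument with earlier ones. Section 5 contains the proofs, which rely on no result from the cited papers.

## 2 The Grouped Variables Lasso (GVL) estimator

Let $p\ge3$ and $d=\lfloor\log p\rfloor$. As in [4], $L=p/d$ is assumed to be an integer, and $\{1,\dots,p\}$ is cut into the groups

$$G_l=\{(l-1)d+1,\dots,ld\},\qquad l=1,\dots,L.$$

Fix $\kappa\ge2$ and set

$$\lambda=\kappa\sigma\sqrt{n^{-1}\log(np)},\qquad w_j=\lambda\|\xi_j\|_n .$$

A GVL estimator is any

$$\hat\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\left\{\|Y-X\beta\|_n^2+2\sum_{l=1}^L\Big(\sum_{j\in G_l}w_j^2\beta_j^2\Big)^{1/2}\right\}. \tag{2.1}$$

The criterion is continuous and coercive, so a minimizer exists. Our results hold simultaneously for all minimizers.

We write $|\cdot|$ for the Euclidean norm and $a_{(l)}=(a_j)_{j\in G_l}$ for the $l$-th block of $a\in\mathbb R^p$. For a $p\times p$ matrix $M$, the block with rows in $G_l$ and columns in $G_m$ is $M_{(l,m)}$. The operator norm is denoted by $\|\cdot\|_{\rm op}$.

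## 3 Assumptions

All the assumptions concern the correlation matrix $\rho$, with entries

$$\rho(j,k)=\frac{\langle\xi_j,\xi_k\rangle_n}{\|\xi_j\|_n\|\xi_k\|_n}.$$

Let $\mathcal B\subseteq\{1,\dots,L\}$. The two assumptions behind (1.2) are as follows.

- **Assumption (A1).** For some constant $C_*\ge1$, the eigenvalues of every diagonal block $\rho_{(l,l)}$ are at most $C_*$.

- **Assumption (A2)($\mathcal B$).** For all $l\in\mathcal B$ and $m\in\{1,\dots,L\}$,
$$\Big(\sum_{j\in G_l}\ \sum_{k\in G_m,\,k\ne j}\rho(j,k)^2\Big)^{1/2}\le\frac1{32\operatorname{Card}(\mathcal B)}.$$

The second is a group version of the local coherence condition of [3]. We only need the following consequence of it, which is a block form of cumulative coherence [13].

- **Assumption (A2′)($\mathcal B$).** For all $m\in\{1,\dots,L\}$,
$$\sum_{l\in\mathcal B}\|(\rho-I)_{(l,m)}\|_{\rm op}\le\frac18 .$$

**Remark 3.1.** (A2)($\mathcal B$) implies (A2′)($\mathcal B$). Indeed, $\rho$ has unit diagonal, so the left side in (A2) is the Frobenius norm of $(\rho-I)_{(l,m)}$. This dominates the operator norm, and the sum in (A2′) is therefore at most $1/32$.

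For $p\le n$, an alternative to coherence is also treated in [4]. Written in terms of $\rho$, it reads:

- **Assumption (A3).** The eigenvalues of $\rho$ are at least $c_p$, for some $c_p>0$.

## 4 Theoretical properties

### 4.1 Main results

Define the set of active groups and the normalized noise vector $z\in\mathbb R^p$ by

$$\Theta_G=\{l:\beta^*_{(l)}\neq0\},\qquad z_j=\langle\xi_j,\varepsilon\rangle_n/w_j .$$

The first result is deterministic.

**Proposition 4.1.** *In model (1.1), assume (A2′)($\Theta_G$). On the event*

$$\Lambda=\Big\{\max_{1\le l\le L}|z_{(l)}|\le 3/4\Big\},$$

*every solution $\hat\beta$ of (2.1) satisfies*

$$\|X\hat\beta-X\beta^*\|_n^2\le\frac72\,\kappa^2\sigma^2\,\frac{\log(np)}n\operatorname{Card}(\Theta_G). \tag{4.1}$$

Estimating the probability of $\Lambda$ gives the SOI.

**Theorem 4.1.** *In model (1.1), let $\kappa\ge2$ and assume (A1) and (A2′)($\Theta_G$). Then every solution of (2.1) satisfies (4.1) with probability at least $1-v_{n,p}$, where*

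$$v_{n,p}=L\,(np)^{-(9\kappa^2/32-1)/(2C_*)}\ <\ p\,(np)^{-(\kappa/2-1)^2/(2C_*)}. \tag{4.2}$$

*In particular, (1.2) holds under (A1) and (A2)($\Theta_G$).*

The same computation covers [4, Corollary 4.1], with the constant 4 in place of 16.

**Corollary 4.1.** *In model (1.1), let $\kappa\ge2$ and assume (A1) and (A3). With probability at least $1-v_{n,p}$, every solution of (2.1) satisfies (4.1) with $7/2$ replaced by $4/c_p$.*

### 4.2 Comparison with earlier proofs

*The deterministic part.* In [4], the Gram quadratic form is split into active, inactive and cross terms. The cross terms are bounded by the square of the penalty norm of the error. This bound is inserted under a square root, absorbed, and the resulting inequality is solved for the prediction error.

The proofs of [11, Theorem 3.1] and [1, Proposition 5] are shorter because they assume a restricted eigenvalue condition. They place the error in a cone and apply that condition there. To reach (1.2) in this way, one must also prove that coherence implies the restricted eigenvalue condition. This brings back the splitting of the quadratic form, as in [10, Lemma 2] for the Lasso.

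The prediction bounds of [14], for bounded noise and orthonormal blocks, need no cone. They still use two-sided eigenvalue bounds for the active columns and then solve a quadratic inequality.

The proof below has none of these steps. In their place stands the triangle inequality (5.2), and the result follows from the single chain (5.3).

*The probabilistic part.* The proofs in [4], [11] and [1] bound the noise by half of the penalty level. They invoke, respectively, Borell's inequality, a deviation inequality for weighted chi-square sums, and Gaussian concentration for Lipschitz functions. Our threshold is $3/4$. At this level, the exponential moment at the fixed parameter $1/(4C_*)$ gives (4.2) for all $\kappa\ge2$.

*Origin of the ingredients.* Pairing the optimality conditions with the error vector is a standard device: see [5], [8] and [1]. Inequality (5.2) is a block version of the estimate behind [10, (12)] and [7, Observation 1]. It yields a local form of the condition $\mathbf Q_{s,1}$ of [6]. These three works, which use such inequalities to bound estimation errors, are the closest to our deterministic argument. The use of the Laplace transform of a weighted chi-square sum is classical, and sharper tail bounds are derived from it in [9].

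## 5 Proofs

**Proof of Proposition 4.1.** Change variables by $\theta_j=\|\xi_j\|_n\beta_j/\lambda$, and let $\hat\theta,\theta^*$ correspond to $\hat\beta,\beta^*$. The criterion in (2.1) equals $\|\varepsilon\|_n^2+\lambda^2F(\theta)$, where

$$F(\theta)=(\theta-\theta^*)^\top\rho\,(\theta-\theta^*)-2z^\top(\theta-\theta^*)+2\sum_{l=1}^L|\theta_{(l)}|.$$

Put

$$h=\hat\theta-\theta^*,\qquad r=\rho h,\qquad g=z-r.$$

Since $\|X\hat\beta-X\beta^*\|_n^2=\lambda^2h^\top r$, we must show that $h^\top r\le\frac72\operatorname{Card}(\Theta_G)$.

Adding $ta$ to the $l$-th block of $\hat\theta$, with $a\in\mathbb R^d$, cannot decrease $F$. Hence, as $t\downarrow0$,

$$t\,g_{(l)}^\top a\le|\hat\theta_{(l)}+ta|-|\hat\theta_{(l)}|+O(t^2).$$

The choices $a=g_{(l)}$ and $a=-\hat\theta_{(l)}$ give the usual optimality conditions

$$|g_{(l)}|\le1,\qquad g_{(l)}^\top\hat\theta_{(l)}\ge|\hat\theta_{(l)}|. \tag{5.1}$$

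On $\Lambda$, since $r=z-g$, they have two consequences:

- for every $l$, we have $|r_{(l)}|\le\frac34+1=\frac74$;
- for $l\notin\Theta_G$, we have $h_{(l)}=\hat\theta_{(l)}$, and so $h_{(l)}^\top r_{(l)}\le\frac34|h_{(l)}|-|h_{(l)}|=-\frac14|h_{(l)}|$.

Next, $r-h=(\rho-I)h$, so (A2′)($\Theta_G$) gives

$$\sum_{l\in\Theta_G}|r_{(l)}-h_{(l)}|\le\sum_{m=1}^L\sum_{l\in\Theta_G}\|(\rho-I)_{(l,m)}\|_{\rm op}\,|h_{(m)}|\le\frac18\sum_{m=1}^L|h_{(m)}|. \tag{5.2}$$

Therefore

$$
\begin{aligned}
h^\top r&\le\frac74\sum_{l\in\Theta_G}|h_{(l)}|-\frac14\sum_{l\notin\Theta_G}|h_{(l)}|\\
&=2\Big(\sum_{l\in\Theta_G}|h_{(l)}|-\frac18\sum_{m=1}^L|h_{(m)}|\Big)
\le2\sum_{l\in\Theta_G}|r_{(l)}|\le\frac72\operatorname{Card}(\Theta_G),
\end{aligned}
\tag{5.3}
$$

where the second inequality uses (5.2) and $|h_{(l)}|-|r_{(l)}-h_{(l)}|\le|r_{(l)}|$. ∎

**Proof of Theorem 4.1.** Fix $l$. The vector $\kappa\sqrt{\log(np)}\,z_{(l)}$ is centered Gaussian with covariance $\rho_{(l,l)}$. Its squared norm $Q$ thus has the law of $\sum_{j=1}^d\nu_j\gamma_j^2$, where the $\gamma_j$ are independent standard normal variables and the $\nu_j$ are the eigenvalues of $\rho_{(l,l)}$. We have $0\le\nu_j\le C_*$ by (A1), and $\sum_j\nu_j=d\le\log(np)$ by taking the trace.

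For $0\le x\le1/2$, we have $(1-x)^{-1}\le1+2x\le e^{2x}$. Hence

$$\mathbb E\,e^{Q/(4C_*)}=\prod_{j=1}^d\Big(1-\frac{\nu_j}{2C_*}\Big)^{-1/2}\le e^{d/(2C_*)}\le(np)^{1/(2C_*)}.$$

By Markov's inequality,

$$\mathbb P\big(|z_{(l)}|>\tfrac34\big)=\mathbb P\big(Q>\tfrac9{16}\kappa^2\log(np)\big)\le(np)^{-(9\kappa^2/32-1)/(2C_*)}.$$

Summing over $l$ gives $\mathbb P(\Lambda^c)\le v_{n,p}$, and Proposition 4.1 applies on $\Lambda$. The inequality in (4.2) holds because $L\le p$ and, for $\kappa\ge2$,

$$\Big(\frac{9\kappa^2}{32}-1\Big)-\Big(\frac\kappa2-1\Big)^2=\frac{\kappa^2}{32}+\kappa-2>0.$$

Finally, (1.2) follows from Remark 3.1 and $7/2\le16$. ∎

**Proof of Corollary 4.1.** Coherence was used neither for the first line of (5.3) nor for the bound on $\mathbb P(\Lambda^c)$. On $\Lambda$, that line, the Cauchy–Schwarz inequality and (A3) give

$$h^\top\rho h\le2\sqrt{\operatorname{Card}(\Theta_G)}\;|h|\le2\sqrt{\operatorname{Card}(\Theta_G)\,h^\top\rho h/c_p}.$$

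Thus $h^\top\rho h\le4\operatorname{Card}(\Theta_G)/c_p$. Multiplying by $\lambda^2$ gives the claim. ∎
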